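# The Asymptotically Exact Price of an Unknown Cost in Economic MPC With a Quadratic Contraction Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the economic loss incurred when economic model predictive control (EMPC) must learn its stage cost from noisy measurements while a contraction constraint holds the plant near a prescribed interior steady state. The plant is known, disturbance-free, smooth and stabilizable, with $m$ inputs. The unknown cost is time-invariant with two bounded derivatives, and its steady-state gradient at the set point has norm above a known $\gamma>0$. Over a run of known length $T$, the constraint limits the accumulated quadratic auxiliary cost to a budget $b$. As $b\to\infty$ and $b/T\to0$, the minimax regret for $m\ge2$ is asymptotic to $(m-1)\sigma\sqrt T$, where $\sigma^{-2}$ is the Fisher information of a known regular noise density. This value does not depend on the dynamics, the weights or the budget. For $m=1$ and Gaussian noise, the minimax regret is asymptotic to $\sigma^2\sqrt{T/b}\,\ln b/(4\gamma)$. A recursively feasible EMPC attains both constants to any accuracy for all bounded horizon sequences, provided that the budget is released early enough and its unused part is carried forward. The first constant persists under small centered i.i.d. disturbances for linear plants with affine costs, Gaussian noise and a budget in expectation.

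## 1 INTRODUCTION

Economic model predictive control (EMPC) optimizes an operating cost that need not be smallest at the desired steady state (Ellis et al., 2014). Stability is therefore obtained either from dissipativity (Angeli et al., 2012) or from an extra constraint. In the multi-objective approach, this constraint forces an auxiliary tracking cost to contract (Zavala, 2015; He et al., 2016, 2025). The resulting convergence argument does not involve the economic cost.

This separation is attractive when the cost must be learned. Manzano et al. (2021) predicted the cost from historical data, and Degner et al. (2024) derived performance bounds for EMPC with adapted models. Xiong et al. (2025) combined online regression of the cost with a varying horizon and a contraction constraint, and pointed out that their analysis accepts any regressor. However, the same constraint also limits the excitation available to the regressor. One budget must pay both for learning the cost and for exploiting it, and the resulting loss was not studied.

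For static problems, the loss due to learning is better understood. Its order is $\sqrt T$ for smooth strongly convex costs (Shamir, 2013) and for linear costs on a ball (Rusmevichientong and Tsitsiklis, 2010). Zhang et al. (2025) determined the local minimax regret on ellipsoids up to a universal factor. For scalar quadratics and unbiased optimizers, Pearlmutter (2005) observed that the curvature cancels from the regret. Wang et al. (2024) optimized the exploration schedule under an idealized estimator. Gradina (2026) proved a sharp local minimax constant in a scalar decision model in which only injected probes carry information. These results do not cover constrained dynamics with a cumulative budget, where every input is informative.

In this paper, we ask what it costs not to know the economic cost under a contraction constraint, and whether relaxing the constraint lowers this price. Under the assumptions of Section 2, for budgets $1\ll b\ll T$, the contributions are as follows.

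1) The minimax regret is determined with its constant. For $m\ge2$ it is $(m-1)\sigma\sqrt T$, so a larger budget does not lower it. For $m=1$ and Gaussian noise it is $\sigma^2\sqrt{T/b}\,\ln b/(4\gamma)$, so a larger budget does.

2) For $m\ge2$, the lower bound is proved for the distance to the Pareto front at the auxiliary cost that the controller actually spends. It thus covers every regressor and horizon rule, and it holds near every cost in the class.

3) A recursively feasible EMPC attains the constants to any accuracy. For linear plants with affine costs, Gaussian noise, $m\ge2$ and a budget in expectation, small centered i.i.d. disturbances leave the constant unchanged.

Section 2 formulates the problem and Section 3 presents the controller. Section 4 proves feasibility and the matching bounds. Section 5 evaluates them on two plants, and Section 6 concludes. Three technical proofs are deferred to the Appendix.

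**Notation:** $\|\cdot\|$ is the Euclidean norm, $e_i$ are the coordinate vectors, and $\mathrm{Proj}$ is the Euclidean projection. Constants $C$ and $O(\cdot)$ depend only on the fixed data of Section 2, and not on the cost $\ell$, on $T$, on $b$, or on the accuracy parameter $\eta$. Constants $C_\eta$ may also depend on $\eta$ and on the prior used below.

## 2 PROBLEM DESCRIPTION AND PRELIMINARY

Consider the known system
$$x_{k+1}=f(x_k,u_k),\qquad w_k=(x_k,u_k)\in Z=X\times U,\tag{1}$$
where $X\subset R^n$ and $U\subset R^m$ are compact neighborhoods of the origin. The origin is the user-specified steady state. Trajectories satisfying (1) are called admissible.

**Assumption 1.** The map $f$ is continuous on $Z$ and $C^\infty$ near the origin, $f(0)=0$, and its linearization $(A,B)$ is stabilizable. Some admissible trajectory $w_k^\circ$ from the given state $x_0$ converges to the origin.

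Fix $K$ such that $A+BK$ is Schur stable. We may take $u_k^\circ=Kx_k^\circ$ for large $k$, so that $w_k^\circ$ decays exponentially. Put $F(w)=f(w)-x$. Stabilizability implies that $F'(0)=[A-I,\ B]$ has rank $n$. Let $M\in R^{(n+m)\times m}$ have orthonormal columns spanning its kernel.

The auxiliary stage cost is $L_a=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Throughout, the coordinates are scaled so that $L_a(w)=\|w\|^2$. With a quadratic penalty $E_a\ge0$ and $\lambda\ge1$, define
$$J_a(x_k,\mathbf u_k,N_k)=\sum_{i=0}^{N_k-1}L_a(w_{i|k})+\lambda E_a(x_{N_k|k}).\tag{2}$$

A contraction constraint reads $J_a\le\Pi_k$, where $\Pi_{k+1}\le\Pi_k-\mu L_a(w_k)+\omega_k$ and $\mu\in(0,1]$. In Xiong et al. (2025), the allowance $\omega_k$ comes from the disturbance bound and from the reset of $\Pi_k$ at each horizon reduction. Summation gives
$$J_a(x_k,\mathbf u_k,N_k)\le\mu\Big(b_k-\sum_{j<k}L_a(w_j)\Big),\qquad b_k=\frac1\mu\Big(\Pi_0+\sum_{j<k}\omega_j\Big).\tag{3}$$
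Constraint (3) is the loosest one of this type, since it carries unused budget forward. The finite-horizon problem at time $k$ minimizes a data-dependent objective $\hat J_e$ over admissible predictions satisfying (3).

The economic cost $\ell$ is observed only through
$$y_k=\ell(w_k)+\varpi_k.\tag{4}$$
Its steady-state gradient at the origin is $g_\ell=M^\top\nabla\ell(0)$.

**Assumption 2.** For known $\Lambda>\gamma>0$, the cost belongs to the class $\mathcal L$ of $C^2$ functions with $\|\nabla\ell\|<\Lambda$ and $\|\nabla^2\ell\|<\Lambda$ on the convex hull of $Z$, and with $\|g_\ell\|>\gamma$.

The last condition says that the two objectives conflict at the set point. No convexity or dissipativity is assumed.

**Assumption 3.** The noise is i.i.d. with zero mean, finite fourth moment and known density $p=e^{-\Psi}$, where $\Psi\in C^2(R)$ and $\Psi''$ is bounded.

Write $\psi=\Psi'$ and define $\sigma$ by $\sigma^{-2}=\mathbb E\psi(\varpi)^2$. Integration by parts gives $\mathbb E\psi(\varpi)=0$ and $\mathbb E\psi'(\varpi)=\sigma^{-2}$. For Gaussian noise, $\sigma$ is the standard deviation.

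**Definition 1.** A *controller* chooses $u_k$ measurably from the past data and a random seed, and always produces an admissible trajectory. It may know $T$ and all problem data except $\ell$. Put $S_e=\sum_{k<T}\ell(w_k)$ and $S_a=\sum_{k<T}L_a(w_k)$. The *Pareto front* and the *minimax regret* are
$$V(\ell,b)=\min\{S_e:\text{admissible trajectories from }x_0\text{ with }S_a\le b\},\tag{5}$$
$$\mathcal R(T,b)=\inf\ \sup_{\ell\in\mathcal L}\big(\mathbb ES_e-V(\ell,b)\big),\tag{6}$$
where the infimum is over controllers that guarantee $S_a\le b$.

Since $J_a\ge\mu L_a(w_k)$, constraint (3) guarantees $S_a\le b$ with $b=b_{T-1}$. The next assumption is used only to construct a controller satisfying (3). Let $S^\circ=\sum_{k\ge0}\|w_k^\circ\|^2$ and $b^\circ=S^\circ+(S^\circ+\lambda\max_kE_a(x_k^\circ))/\mu$.

**Assumption 4.** For $k<T$, the horizons satisfy $1\le N_k\le\bar N$ with $\bar N$ fixed. The budget $b=b_{T-1}$ is known, and $b_k\ge b^\circ+k(b-b^\circ)/T$.

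Every nondecreasing concave sequence with $b_0\ge b^\circ$ satisfies this inequality.

The goal is to evaluate (6) in the limit
$$b\to\infty,\qquad b/T\to0.\tag{7}$$
Thus $o(1)$ denotes a quantity below any given tolerance whenever $\underline b\le b\le\rho T$, for suitable $\underline b,\rho>0$. In particular, long runs with a fixed small allowance $\omega_k$ are included. We will show that $\mathcal R(T,b)$ is asymptotic to
$$R^*=\begin{cases}(m-1)\,\sigma\sqrt T,&m\ge2,\\[1mm] \dfrac{\sigma^2}{4\gamma}\sqrt{\dfrac Tb}\,\ln b,&m=1\text{ and Gaussian noise}.\end{cases}\tag{8}$$

**Remark 1.** With a bounded budget, the cost cannot be learned. A shift $t$ of the noise has Kullback–Leibler divergence $\mathbb E[\Psi(\varpi+t)-\Psi(\varpi)]\le Ct^2$. The data laws under $\ell$ and $\ell+\theta^\top M^\top w$ therefore have divergence at most $C\|\theta\|^2b$ for every $T$, and no regressor estimates $g_\ell$ consistently. This is the classical obstruction of Shepp (1965).

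## 3 COST LEARNING EMPC UNDER A CONTRACTION BUDGET

### 3.1 Steady-State Probing

The controller learns by moving between steady states of equal auxiliary cost. Apart from transients, probing then uses the budget at the same rate as exploitation.

**Lemma 1.** Under Assumption 1, the steady states near the origin have a smooth parametrization $s(a)=(x_a,u_a)$, $a\in R^m$, with $s'(0)=M$ and $\|s(a)\|=\|a\|$. Let $\pi_a(x)=u_a+K(x-x_a)$. There is $\kappa\in(0,1)$ such that the following holds for small $r$. If the plant starts from $\|x\|\le r$ and is driven by laws $\pi_a$ with $\|a\|\le r$, switched at arbitrary times, then the trajectory is admissible and
$$\|w_k-s(a)\|\le Cr\kappa^i,\tag{9}$$
where $i$ is the time since the current law was activated.

**Proof.** See Appendix. $\Box$

Write $h=\ell\circ s$, so that $\nabla h(0)=g_\ell$. For a given radius $r$ and a unit vector $v\in R^m$, a *block* $(v,\tau)$ applies $\pi_{rv}$ for $\tau$ steps. Its average measurement is denoted by $\bar y(v)$.

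We also use a one-step estimator (van der Vaart, 1998). Let $\tilde h$ be the average of the first $\lceil\tau^{3/4}\rceil$ measurements of the block, let $\sum'$ run over the remaining $\tau'$ measurements, and set
$$\hat h=\tilde h+\frac{\sigma^2}{\tau'}{\sum}'\,\psi(y_k-\tilde h).\tag{10}$$

**Lemma 2.** Under Assumptions 1–3, for small $r$ and large $\tau$,
$$\hat h-h(rv)=\frac{\sigma^2}{\tau'}{\sum}'\,\psi(\varpi_k)+\mathrm{rem},$$
where the remainder has $L^2$ norm at most $C\tau^{-3/4}$, conditionally on the data before the block.

**Proof.** See Appendix. $\Box$

### 3.2 The EMPC Algorithm

Fix a small $\eta>0$, and put $\beta=b-b^\circ$ and $r=\sqrt{\beta/T}$. A law $\pi_a$ is implemented by solving the finite-horizon problem with the objective
$$\hat J_e=\sum_{i=0}^{N_k-1}\|u_{i|k}-\pi_a(x_{i|k})\|^2.\tag{11}$$
The learned cost thus enters only through $a$; Lemma 3 below explains why this suffices. The trajectory $w^\circ$ is followed by putting $u^\circ_{k+i}$ in place of $\pi_a(x_{i|k})$.

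Algorithm 1 refines a coarse descent direction. For $m\ge2$ it takes finite-difference steps in the manner of Kiefer and Wolfowitz (1952). For $m=1$ it uses the guess-and-confirm idea of Yamamoto and Itoh (1979).

---
**Algorithm 1:** Refining a unit vector $v_0$, given a slope estimate $\hat G$

*Case $m\ge2$.* Let $d=m-1$. Let the columns of $W$ complete $v_0$ to an orthonormal basis, and put $v(\zeta)=W\zeta+\sqrt{1-\|\zeta\|^2}\,v_0$ for $\zeta\in R^d$. Let $\alpha=d\sigma/(\hat G\sqrt\beta)$, let $J$ be the largest integer with $\sqrt\alpha\le\eta^{J+3}$, and set
$$\Delta_j=\sqrt\alpha\,\eta^{\,j-J-2},\qquad\tau_j=\big\lceil T\eta^{3(J-j)+4}/(2d)\big\rceil,\qquad\zeta_1=0.\tag{12}$$
**For** $j=1,\dots,J$: run the blocks $(v(\zeta_j\pm\Delta_je_i),\tau_j)$ for $i=1,\dots,d$, collect their estimates (10) in $\hat h^\pm\in R^d$, and set
$$\zeta_{j+1}=\mathrm{Proj}_{\{\|\zeta\|\le\eta^2\}}\Big(\zeta_j-\frac{\hat h^+-\hat h^-}{2r\Delta_j\hat G}\Big).$$
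**Return** $v(\zeta_{J+1})$.

*Case $m=1$.* Let $\tau_1=\lceil(1+4\eta)\sigma^2\ln\beta/(8\gamma\hat Gr^2)\rceil$ and $\tau_2=\lceil\tau_1/\eta\rceil$. Run the blocks $(-v_0,\tau_1)$ and $(v_0,\tau_2)$, and compute $D=(\bar y(-v_0)-\bar y(v_0))/(2r)$.

**If** $D\ge(1-\eta)\hat G$, accept and **return** $v_0$. Otherwise run two new blocks $(\pm1,\tau_2)$ and **return** the sign with the lower average.

---
**Algorithm 2:** Cost learning EMPC

**OFFLINE OPERATION**

**Step 1.** Set $k_0=\lceil r^{-1}\ln\beta\rceil$. Set $\tau_0=\lceil\beta^{1/3}/r^2\rceil$ if $m\ge2$, and $\tau_0=\lceil\sqrt{\ln\beta}/r^2\rceil$ if $m=1$.

**ONLINE OPERATION**

**Step 2.** Follow $w^\circ$ for $k_0$ steps.

**Step 3.** Run the blocks $(\pm e_i,\tau_0)$ and put $\hat g_i=(\bar y(e_i)-\bar y(-e_i))/(2r)$ for $i=1,\dots,m$. Set $\hat G=\mathrm{Proj}_{[\gamma,\Lambda]}\|\hat g\|$ and $v_0=-\hat g/\|\hat g\|$, with $v_0=e_1$ if $\hat g=0$.

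**Step 4.** Execute Algorithm 1 to obtain $v$.

**Step 5.** Apply $\pi_{rv}$ until time $T$.

---

## 4 FEASIBILITY AND MINIMAX REGRET

We first show that the loss relative to the Pareto front controls the squared distance to a single steady state. The proof uses a rotated cost as in Angeli et al. (2012), with the multiplier of the budget supplying the convexity. Write $G=\|g_\ell\|$.

**Lemma 3.** Under Assumptions 1 and 2, for every sufficiently small $r>0$, the function $h$ has a unique minimizer $a^*$ on $\{\|a\|\le r\}$. It satisfies
$$a^*=-r\,\nabla h(a^*)/\|\nabla h(a^*)\|.\tag{13}$$
Put $w^*=s(a^*)$. Every admissible trajectory with $S_a\le Tr^2$ satisfies
$$S_e-Th(a^*)\ge(1-Cr)\frac G{2r}\sum_{k<T}\|w_k-w^*\|^2-C.\tag{14}$$
Moreover, if $Tr^2\ge S^\circ+1$, then
$$-C\le V(\ell,Tr^2)-Th(a^*)\le C/r.\tag{15}$$

**Proof.** See Appendix. $\Box$

In particular, the saving available with a known cost is $T\ell(0)-V(\ell,b)=(1+o(1))G\sqrt{bT}$.

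**Theorem 1.** Let Assumptions 1–4 hold. For every sufficiently small $\eta$ there are $\underline b,\rho>0$ such that, for $\underline b\le b\le\rho T$, Algorithm 2 has the following properties.

1) For every measurement record and every $k<T$, the finite-horizon problem is feasible and $\|w_k\|\le C(\kappa^k+\sqrt{b/T})$.

2) For all $\ell\in\mathcal L$, we have $\mathbb ES_e-V(\ell,b)\le(1+C\eta)R^*$, where the noise is assumed Gaussian if $m=1$.

**Proof.** We fix $\eta$ and pass to the limit (7), in which $\beta\to\infty$ and $r\to0$.

**Part 1 (feasibility).** Since $\hat G\in[\gamma,\Lambda]$, there are at most $C\ln\beta$ blocks. Steps 2–4 last at most $2\eta^4T+o(T)$ steps, so Step 5 is reached.

We show by induction on $k$ that the prediction with $\hat J_e=0$ is feasible. It is then the unique optimizer. For $k<k_0$ it follows $w^\circ$ and has $J_a\le\mu(b^\circ-S^\circ)$, which implies (3). At time $k_0$ we have $\|x_{k_0}\|\le C\kappa^{k_0}\le r$. For $k\ge k_0$, Lemma 1 shows that the prediction is admissible, that $J_a\le Cr^2$, and that
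$$\sum_{j<k}\|w_j\|^2\le S^\circ+(k-k_0)r^2+Cr^2\ln\beta.$$
As $b_k\ge b^\circ+kr^2$, the right side of (3) is at least $\mu r^2(k_0-C\ln\beta)$, which exceeds $Cr^2$. This proves feasibility. The bound on $\|w_k\|$ follows from (9).

**Part 2 (reduction to steady states).** Let $a_k$ be the set point at time $k$, and let $a^*$ correspond to the radius $r$. The minima of $h$ for the radii $r$ and $\sqrt{b/T}$ differ by at most $C(\sqrt{b/T}-r)\le C/(Tr)$. Step 2 contributes at most $C(1+k_0r)$ to $S_e-Th(a^*)$, and each transient contributes at most $Cr$. Hence (15) gives
$$S_e-V(\ell,b)\le\sum_{k=k_0}^{T-1}\big(h(a_k)-h(a^*)\big)+C(\ln\beta+1/r).\tag{16}$$
The last term is $o(R^*)$. Each summand lies in $[0,Cr]$, so Step 3 contributes at most $Cr\tau_0=o(R^*)$.

The estimate $\hat g$ has bias $O(r+1/\tau_0)$, and its noise has fourth moment $O((\tau_0r^2)^{-2})$. The event $\mathcal G=\{\|\hat g-g_\ell\|\le\eta^5\}$ therefore satisfies
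$$\mathbb P(\mathcal G^c)\le C_\eta(\tau_0r^2)^{-2}.\tag{17}$$

**Part 3 ($m\ge2$).** By (17), the event $\mathcal G^c$ contributes at most $C_\eta Tr\beta^{-2/3}=o(\sqrt T)$ to the expectation of (16). Condition on data from Step 3 for which $\mathcal G$ holds. Then $\nabla h=-\hat Gv_0+O(\eta^5)$ on $\{\|a\|\le r\}$. By (13), $a^*=rv(\zeta^*)$ with $\|\zeta^*\|\le\eta^4$.

The function $\Phi(\zeta)=h(rv(\zeta))/r$ satisfies $\nabla\Phi(\zeta^*)=0$. For $\|\zeta\|\le2\eta^2$,
$$\nabla^2\Phi=r\,v'^\top\nabla^2h\,v'+(v_0^\top\nabla h)\,\nabla^2\sqrt{1-\|\zeta\|^2}=\hat G\big(I+O(\eta^4)\big).$$
Thus the noise-free step at stage $j$ is $\zeta_j-\zeta^*+O(\eta^4)(\|\zeta_j-\zeta^*\|+\Delta_j)$.

Since $\eta^J\ge\sqrt\alpha$, every $\tau_j$ is at least $T\beta^{-3/4}/C_\eta$, which tends to infinity. Hence $2d\tau_j\Delta_j^2=(1+o(1))T\alpha\eta^{J-j}$. By Lemma 2, the noise in step $j$ has second moment
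$$(1+o(1))\frac{d\sigma^2}{2\tau_jr^2\Delta_j^2\hat G^2}=(1+o(1))\,\alpha\eta^{\,j-J}.$$
Let $\epsilon_j^2=\mathbb E\|\zeta_j-\zeta^*\|^2$. The projection does not increase the distance to $\zeta^*$, so
$$\epsilon_{j+1}\le C\eta^4(\epsilon_j+\Delta_j)+(1+\eta)\sqrt{\alpha\eta^{\,j-J}}.\tag{18}$$

We claim that $\epsilon_j\le\eta\Delta_j$ for $j\le J$. For $j=1$ this holds because $\Delta_1>\eta^3$ by the choice of $J$. For $j<J$ we have $\eta\Delta_{j+1}=\eta^2\Delta_j=\sqrt\alpha\,\eta^{j-J}$. The claim for $j$ and (18) then give
$$\epsilon_{j+1}\le(2C\eta^2+2\sqrt\eta)\,\eta\Delta_{j+1}\le\eta\Delta_{j+1}.$$
For $j=J$, (18) now gives $\epsilon_{J+1}\le(1+C\eta)\sqrt\alpha$.

The probes come in symmetric pairs. The expected contribution of Steps 4 and 5 to (16) is therefore at most
$$(1+C\eta)\frac{r\hat G}2\Big[\sum_{j=1}^J2d\tau_j(\Delta_j^2+\epsilon_j^2)+T\epsilon_{J+1}^2\Big]\le(1+C\eta)\,r\hat GT\alpha=(1+C\eta)\,d\sigma\sqrt T.$$

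**Part 4 ($m=1$).** Here $a^*=-r\,\mathrm{sgn}(g_\ell)$. Given Step 3, the statistic $D$ is Gaussian with mean $-v_0g_\ell+o(1)$ and variance at most
$$\frac{(1+\eta)\sigma^2}{4r^2\tau_1}\le\frac{2(1+\eta)\gamma\hat G}{(1+4\eta)\ln\beta}.$$
A wrong $v_0$ is accepted only if $D$ exceeds its mean by at least $(1-\eta)(\hat G+\gamma)\ge2(1-\eta)\sqrt{\gamma\hat G}$. This has probability at most
$$\exp\Big(-\frac{(1-\eta)^2(1+4\eta)}{1+\eta}\ln\beta\Big)\le\frac1\beta.$$
The difference quotient of the two fallback blocks has mean $g_\ell+o(1)$ and variance at most $C\eta/\ln\beta$. It also gives the wrong sign with probability at most $1/\beta$. Step 5 therefore contributes at most $CTr/\beta=C/r$ in expectation.

With probability $1-o(1)$, the event $\mathcal G$ holds and the correct $v_0$ is accepted. Step 4 then costs
$$\tau_1(2G+o(1))r\le(1+C\eta)\frac{\sigma^2\ln\beta}{4\gamma r}.$$
In all other cases it costs at most $C_\eta\ln\beta/r$. Substitution into (16) completes the proof. $\Box$

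The lower bound for $m\ge2$ rests on a van Trees argument (Gill and Levit, 1995), a tool used for regret by Keskin and Zeevi (2014). We apply it to the posterior, as in Ghosh (1993). This allows the direction of differentiation to be chosen after the data are seen, so that the unknown offset of the cost absorbs the average operating point.

**Lemma 4.** Let Assumption 3 hold, and let $z=Hw\in R^m$ for a fixed matrix $H$. Let $\ell=\ell_0+c+\theta^\top z$, where $(c,\theta)$ has prior density $\chi^2$, and $\chi$ is smooth, positive on an open ball and zero outside it. Let $\mathcal D$ denote all data up to time $T$, including the seed, and put $\bar z=T^{-1}\sum_{k<T}z_k$.

For every $\eta\in(0,1)$, every $T$ and every controller, there is a function $\Xi\ge0$ of $\mathcal D$ with $\mathbb E\Xi\le C_\eta$ such that
$$(1+\eta)\,\mathbb E\Big[\sum_{k<T}\|z_k-\phi(\theta)\|^2\,\Big|\,\mathcal D\Big]\ge2\sigma\sqrt T\,\big|\mathbb E[\mathrm{div}\,\phi\mid\mathcal D]\big|-C_\eta\ln(2+T\|\bar z\|^2)-\Xi.\tag{19}$$
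Here $\phi$ is any $R^m$-valued map that is $C^1$ on the support of $\theta$, and it may depend on $\mathcal D$.

**Proof.** Given $\mathcal D$, the posterior density $\mathcal P(c,\theta)$ is proportional to
$$\chi^2(c,\theta)\prod_{k<T}p\big(y_k-\ell_0(w_k)-c-\theta^\top z_k\big).$$
It is $C^2$ with compact support. Let $v$ be a nearest point to $\bar z$ in the lattice $T^{-1/2}\mathbb Z^m$. Define $\partial_i=\partial_{\theta_i}-v_i\partial_c$ and $\Sigma_i=\partial_i\ln\mathcal P$. Integration by parts and the identity $\int\partial_i^2\mathcal P=0$ give
$$\begin{aligned}\mathbb E[(\bar z-\phi)^\top\Sigma\mid\mathcal D]&=\mathbb E[\mathrm{div}\,\phi\mid\mathcal D],\\ \mathbb E[\|\Sigma\|^2\mid\mathcal D]&=\mathbb E\Big[\sum_k\psi'(\varpi_k)\|z_k-v\|^2-\sum_i\partial_i^2\ln\chi^2\,\Big|\,\mathcal D\Big].\end{aligned}\tag{20}$$
Since $v$ is bounded, the last sum is at most $C\|\nabla^2\ln\chi^2\|$ in absolute value. This has finite prior mean, because $\chi^2\nabla^2\ln\chi^2=2\chi\nabla^2\chi-2\nabla\chi\nabla\chi^\top$ is bounded.

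The point $v$ depends on the whole record, so the other sum must be bounded uniformly over the lattice. Fix $j\in\mathbb Z^m$ with $\|j\|/\sqrt T\le\max_Z\|Hw\|+\sqrt m$. The weights $t_k=\|z_k-j/\sqrt T\|^2$ are bounded and predictable, and $\sigma^2\psi'(\varpi_k)-1$ is bounded and centered. By Hoeffding's lemma, for $\varsigma=\eta/C$ with $C$ large, the variable
$$Y_j=\exp\Big(\varsigma\sum_kt_k\big(\sigma^2\psi'(\varpi_k)-1-\eta\big)\Big)$$
has mean at most one. Hence $Y=\sum_j(1+\|j\|)^{-m-1}Y_j$ has bounded mean, and $\ln Y_j\le(m+1)\ln(1+\|j\|)+Y$ for all these $j$ simultaneously.

Take $j=\sqrt T\,v$. Since $\sum_k\|z_k-v\|^2\le\sum_k\|z_k-\bar z\|^2+m$, the second identity in (20) yields
$$\sigma^2\,\mathbb E[\|\Sigma\|^2\mid\mathcal D]\le(1+\eta)\sum_k\|z_k-\bar z\|^2+C_\eta\ln(2+T\|\bar z\|^2)+\Xi,\tag{21}$$
where $\Xi=C_\eta\mathbb E[Y+\|\nabla^2\ln\chi^2\|\mid\mathcal D]$. Finally,
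$$2\sigma\sqrt T\,|(\bar z-\phi)^\top\Sigma|\le\sigma^2\|\Sigma\|^2+T\|\bar z-\phi\|^2,$$
$$\sum_k\|z_k-\phi\|^2=\sum_k\|z_k-\bar z\|^2+T\|\bar z-\phi\|^2.$$
Together with (21) and the first identity in (20), these give (19). $\Box$

**Theorem 2.** Let Assumptions 1–3 hold, and let $m\ge2$, $\ell_0\in\mathcal L$ and $\varepsilon>0$. There exist $\underline b,\rho>0$ and a prior on costs $\ell=\ell_0+c+\theta^\top M^\top w\in\mathcal L$, with $\|(c,\theta)\|\le\varepsilon$, such that for every $T$ and every controller,
$$\mathbb E\big[(S_e-V(\ell,S_a))\mathbf 1_{\mathcal E}\big]\ge\big((m-1)\mathbb P(\mathcal E)-\varepsilon\big)\sigma\sqrt T,\qquad\mathcal E=\{\underline b\le S_a\le\rho T\}.\tag{22}$$

**Proof.** Take $\eta\le\varepsilon$ and $\rho\le\eta^2$. Choose $\chi$ supported on a ball about zero of radius at most $\eta$, small enough that all the resulting costs lie in $\mathcal L$. Then $g_\ell=g_{\ell_0}+\theta$, and $G=G_0+O(\eta)$ with $G_0=\|g_{\ell_0}\|$.

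The event $\mathcal E$ and the radius $r=\sqrt{S_a/T}$ are functions of $\mathcal D$. On $\mathcal E$, apply Lemma 3 with this radius, and put $z=M^\top w$ and $\phi(\theta)=M^\top w^*$. By (14) and (15),
$$S_e-V(\ell,S_a)\ge(1-C\eta)\frac{G_0}{2r}\sum_k\|z_k-\phi(\theta)\|^2-\frac Cr.$$
The implicit function theorem applied to (13) shows that $\phi$ is $C^1$, with
$$\phi'(\theta)=-\frac rG\Big(I-\frac{g_\ell g_\ell^\top}{G^2}\Big)+O(r^2).$$
Thus $\mathrm{div}\,\phi=-(m-1+O(\eta))\,r/G_0$. When (19) is inserted, $r$ and $G_0$ cancel from the main term. Since $T\|\bar z\|^2\le S_a$, we obtain on $\mathcal E$
$$\mathbb E[S_e-V(\ell,S_a)\mid\mathcal D]\ge(m-1-C\eta)\,\sigma\sqrt T-C_\eta\sqrt T\,\frac{\ln(2+S_a)+\Xi}{\sqrt{S_a}}.$$
Integrate over $\mathcal E$, choose $\eta$ small, and then choose $\underline b$ large. $\Box$

**Remark 2.** Theorem 2 compares a controller with the best trajectory that uses no more auxiliary cost than the controller itself. It is therefore also meaningful for schemes that discard unused budget or reset it depending on the data, such as that of Xiong et al. (2025) run with zero disturbance. The regressor may even know the cost up to an affine term.

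**Theorem 3.** Let Assumptions 1–3 hold, with Gaussian noise if $m=1$. Then, in the limit (7),
$$\mathcal R(T,b)=(1+o(1))\,R^*.$$
Under Assumption 4, the same holds when the infimum in (6) is restricted to EMPC satisfying (3).

**Proof.** The upper bounds follow from Theorem 1, with $b_k\equiv b$ and $N_k\equiv1$ in the unrestricted case. For the lower bounds, consider any controller that guarantees $S_a\le b$.

*Case $m\ge2$.* Use the prior of Theorem 2. On $\mathcal E$ we have $V(\ell,b)\le V(\ell,S_a)$. Outside $\mathcal E$ we have $S_a<\underline b$, and hence $S_e\ge T\ell(0)-\Lambda\sqrt{\underline bT}$. Since eventually $V(\ell,b)\le T\ell(0)-\gamma\sqrt{bT}/2$, the regret outside $\mathcal E$ exceeds $(m-1)\sigma\sqrt T$ for large $b$. By (22), the regret averaged over the prior is at least $(m-1-\varepsilon)\sigma\sqrt T$.

*Case $m=1$.* We use a change of measure in the manner of Lai and Robbins (1985). Let $r=\sqrt{b/T}$, $z=M^\top w$ and $z^\pm=M^\top s(\pm r)=\pm r+O(r^2)$. For $G\in(\gamma,\Lambda)$, the costs
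$$\ell=Gz,\qquad\ell'=\ell-2G(z-z^-)$$
belong to $\mathcal L$. Their optimal steady states have coordinates $z^-$ and $z^+$, respectively.

We may assume that both regrets are at most $R^*$. By Lemma 3, both $\mathbb E_\ell\sum_k(z_k-z^-)^2$ and $\mathbb E_{\ell'}\sum_k(z_k-z^+)^2$ are then at most $C\ln b$. Markov's inequality gives
$$\mathbb P_\ell(\bar z>0)+\mathbb P_{\ell'}(\bar z\le0)\le C\ln b/b.$$
By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), the left side is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of $\mathbb P_\ell$ from $\mathbb P_{\ell'}$. Therefore
$$\frac{2G^2}{\sigma^2}\,\mathbb E_\ell\sum_k(z_k-z^-)^2=\mathrm{KL}\ge(1-o(1))\ln b.$$
By Lemma 3 again, the regret under $\ell$ is at least $(1-o(1))\sigma^2\ln b/(4Gr)$. Letting $G\downarrow\gamma$ completes the proof. $\Box$

Persistent disturbances excite the plant and might be expected to lower the price. In the following setting they do not.

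**Theorem 4.** Consider $x_{k+1}=Ax_k+Bu_k+\delta_k$ with $w_k\in Z$, $(A,B)$ stabilizable, $x_0=0$, $m\ge2$ and measured state. Let the $\delta_k$ be i.i.d., centered, bounded in norm by $\bar\delta$, and independent of the Gaussian measurement noise. Let $P$ be the stabilizing Riccati solution for $L_a$, and impose, under every cost, the budget
$$\mathbb ES_a\le b+T\,\mathbb E[\delta_0^\top P\delta_0].$$
Measure regret against the best causal controller that knows $\ell$ and obeys this budget. Then the minimax regret over the affine costs in $\mathcal L$ is $(m-1+o(1))\sigma\sqrt T$ as $b\to\infty$, $b/T\to0$ and $\bar\delta\to0$, at arbitrary relative rates.

**Proof.** Take $K$ to be the LQR gain and $s(a)=Ma$. The Riccati equation gives
$$\|w\|^2+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=\|Hw\|^2,$$
where $Hw=(I+B^\top PB)^{1/2}(u-Kx)$. Evaluating this at steady states shows that $HM$ is orthogonal. After multiplying $H$ by $(HM)^\top$, we may assume $HM=I$. Put $z=Hw$. The law $\pi_a$ then gives $z_k=a$, whatever the disturbance.

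Every affine cost has the form $\ell(0)+g_\ell^\top z+q^\top F(w)$ with $\|q\|\le C$, because $\nabla\ell-H^\top g_\ell$ is orthogonal to the kernel of $F$. By telescoping, every causal controller satisfies
$$\mathbb ES_a=\mathbb E\sum_k\|z_k\|^2+T\,\mathbb E[\delta_0^\top P\delta_0]-\mathbb E[x_T^\top Px_T],$$
$$\mathbb ES_e=T\ell(0)+g_\ell^\top\mathbb E\sum_kz_k+O(1).$$
The budget thus implies $\mathbb E\sum_k\|z_k\|^2\le b+C$, and it is implied by $\|z_k\|\le r=\sqrt{b/T}$.

With $\phi=-rg_\ell/G$, we have the identity
$$g_\ell^\top z+Gr=\frac G{2r}\big(\|z-\phi\|^2+r^2-\|z\|^2\big).$$
The law $\pi_\phi$ is admissible for small $r$ and $\bar\delta$. Hence the known-cost optimum is $T\ell(0)-GrT+O(1/r)$, and the regret is at least $\frac G{2r}\mathbb E\sum_k\|z_k-\phi\|^2-C/r$.

Lemma 4 remains valid when the disturbances are included in $\mathcal D$, since the posterior keeps its form. Apply it around an affine $\ell_0$, with a prior of radius at most $\eta$. Here $g_\ell=g_{\ell_0}+\theta$ and $\mathrm{div}\,\phi=-(m-1)r/G$. By Jensen's inequality, the logarithm in (19) has mean at most $\ln(b+C)$. The average regret is therefore at least $(m-1-C\eta)\sigma\sqrt T-C_\eta\ln b/r$, which proves the lower bound.

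For the upper bound, apply the feedback laws of Algorithm 2 directly, with $b^\circ=0$, with $\pi_0$ in Step 2, and with block averages in place of (10). The budget holds because $\|z_k\|\le r$. The disturbance adds to the state the response $\tilde x_{k+1}=(A+BK)\tilde x_k+\delta_k$. This response is $O(\bar\delta)$, so the trajectory is admissible.

Given the past, the contribution of $\tilde x$ to a block average is $O(\bar\delta/\tau)$ plus a sum of at most $\tau$ independent centered terms of size $O(\bar\delta/\tau)$. Its $L^4$ norm is $O(\bar\delta/\sqrt\tau)$. Thus (17) is unchanged, and the noise norms leading to (18) change by a factor $1+O(\bar\delta)$. Parts 2 and 3 of the proof of Theorem 1 now apply, with (16) holding in expectation by the formula for $\mathbb ES_e$. $\Box$

## 5 EXAMPLES

The two plants of Xiong et al. (2025) fall on different sides of (8). We evaluate the formulas for their disturbance-free models, started at the set point. No simulation is involved.

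### 5.1 A Bilinear CSTR

The reactor has one input $u$, and its steady states are $c_A=u/(u+12)$ and $c_B=12/(u+12)$. At $u=4$ the discretized linearization has eigenvalues $0.2$ and $0.8$. With $Q=I$, $R=0.1$ and $\ell=-c_B$,
$$G=\frac{3/64}{\sqrt{2(3/64)^2+0.1}}\approx0.145.$$
A known cost thus allows a saving of about $0.145\sqrt{bT}$. For $\gamma=1/8$ and Gaussian noise, the minimax regret is asymptotic to $2\sigma^2\sqrt{T/b}\,\ln b$. Under a fixed small allowance per step, it grows only logarithmically in $T$.

### 5.2 Four-Tank System

This plant has two inputs and, at an interior equilibrium with positive levels, a stable linearization. Under Assumption 3 the minimax regret is asymptotic to $\sigma\sqrt T$, and no tank parameter or weight enters. Its ratio to the available saving is $\sigma/(G\sqrt b)$, so running longer on the same budget does not reduce the fraction lost.

The uniform noise in the simulations of Xiong et al. (2025) is outside Assumption 3, and it is more favorable. Adding Gaussian noise of standard deviation $t$ to such measurements gives a density that satisfies Assumption 3. Its Fisher information is at least $\int p'^2/\max p$, which tends to infinity as $t\to0$. By Theorem 1, the minimax regret under uniform noise is therefore $o(\sqrt T)$ in the limit (7).

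## 6 CONCLUSION

This paper determined the price of an unknown economic cost under a quadratic contraction constraint, for smooth disturbance-free plants, regular noise and budgets $1\ll b\ll T$. With several inputs, each input beyond the first costs $\sigma\sqrt T$, regardless of the plant and the tuning. With one input and Gaussian noise, the price falls as the constraint is relaxed. Both constants are approached by a recursively feasible EMPC that knows $T$ and carries unused budget forward.

The exact constants for an unknown run length, for time-varying costs, and for nonlinear plants with persistent disturbances remain open.

## 7 APPENDIX

**Proof of Lemma 1.** The implicit function theorem gives a smooth parametrization $\tilde s$ of $\{F=0\}$ near the origin, with $\tilde s(0)=0$ and $\tilde s'(0)=M$. Write $\tilde s(a)=\Gamma(a)a$ with $\Gamma(a)=\int_0^1\tilde s'(ta)\,dt$. The map $a\mapsto(\Gamma(a)^\top\Gamma(a))^{1/2}a$ is smooth, has derivative $I$ at zero, and has norm $\|\tilde s(a)\|$. Composing $\tilde s$ with its inverse gives $s$.

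Choose a norm $|\cdot|$ and $\kappa<1$ such that the induced norm of $A+BK$ is below $\kappa$. For small $a$, the map $x\mapsto f(x,\pi_a(x))$ fixes $x_a$ and is $\kappa$-Lipschitz on a fixed ball about the origin. Hence $|x_{k+1}|\le\kappa|x_k|+2|x_a|$, and induction gives $|x_k|\le Cr$ under arbitrary switching. For small $r$, the trajectory stays in that ball and is admissible. Iterating $|x_{k+1}-x_a|\le\kappa|x_k-x_a|$ gives (9). $\Box$

**Proof of Lemma 2.** Given the past, $y_k=h(rv)+t_k+\varpi_k$, where the $t_k$ are deterministic and $\sum|t_k|\le Cr\le1$ by (9). The error $\upsilon=h(rv)-\tilde h$ thus satisfies $\mathbb E\upsilon^4\le C\tau^{-3/2}$.

Put $\varphi(t)=\sigma^2\mathbb E\psi(\varpi+t)$. Then $\varphi(0)=0$ and $\varphi'(0)=1$. The derivative $\varphi'(t)=\sigma^2\int\psi'(y)p(y-t)\,dy$ is Lipschitz, because $\psi'$ is bounded and $p'\in L^1$. Hence $|\varphi(t)-t|\le Ct^2$.

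In the second part of the block, write
$$\sigma^2\psi(y_k-\tilde h)=\sigma^2\psi(\varpi_k)+\varphi(\upsilon+t_k)+\xi_k.$$
Given $\upsilon$, the $\xi_k$ are independent and centered. Their variances are at most $C(\upsilon+t_k)^2$, since $\psi$ is Lipschitz. In (10), the term linear in $\upsilon$ cancels, leaving
$$\mathrm{rem}=O(\upsilon^2+1/\tau)+\frac1{\tau'}{\sum}'\,\xi_k.$$
Its $L^2$ norm is at most $C(\tau^{-3/4}+\tau^{-1}+\tau^{-7/8})$. $\Box$

**Proof of Lemma 3.** On the ball of radius $r$ we have $\nabla h=g_\ell+O(r)\ne0$. Every minimizer therefore lies on the sphere and satisfies (13). The right side of (13) is $O(r)$-Lipschitz in $a^*$, so the minimizer is unique.

Put $\nu=\|\nabla h(a^*)\|/(2r)=G/(2r)+O(1)$. By (13), the point $w^*$ is stationary for $\ell+\nu\|\cdot\|^2$ on $\{F=0\}$. Thus
$$\nabla\ell(w^*)+2\nu w^*+F'(w^*)^\top q=0$$
for some $q$. Here $\|q\|\le C$, because $\|2\nu w^*\|\le C$ and $F'$ is uniformly surjective near the origin.

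The first-order Taylor remainder of $\ell+q^\top F$ at $w^*$ is $O(\|w-w^*\|^2)$ on all of $Z$. This follows from smoothness near the origin and from boundedness away from it. Expanding $\nu\|w\|^2$ exactly, we obtain
$$\ell(w)-h(a^*)+q^\top F(w)+\nu(\|w\|^2-r^2)\ge(\nu-C)\|w-w^*\|^2,\qquad w\in Z.$$
Sum this along the trajectory. Since $\sum_kF(w_k)=x_T-x_0$ is bounded and $S_a\le Tr^2$, we obtain (14) and the left inequality in (15).

For the right inequality, define $r'\ge0$ by $Tr'^2=Tr^2-S^\circ-1$. Follow $w^\circ$ until $\|x\|\le r$, which takes $k_1=O(\ln(1/r))$ steps. Then apply $\pi_a$ with $a=(r'/r)a^*$ for any remaining time. By (9), $S_a\le S^\circ+Tr'^2+Cr^2\le Tr^2$, and
$$S_e-Th(a^*)\le C\big(1+k_1r+T(r-r')\big)\le C/r.\qquad\Box$$
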